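# A Simple Approximation Scheme for Geometric Min-Size $k$-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the *min-size $k$-clustering* problem, in which $n$ points must be covered by at most $k$ clusters and each cluster costs the $\alpha$-th power of its radius plus a fixed cost for its center. Bilò, Caragiannis, Kaklamanis, and Kanellopoulos presented a polynomial time approximation scheme for Euclidean spaces of any constant dimension $d$ and any constant $\alpha\ge 1$. We give a short, self-contained proof of their theorem. The algorithm evaluates a single recurrence, and one argument covers all $d$ and $\alpha$. The proof also gives more: the running time drops from $n^{(\alpha/\epsilon)^{O(d)}}$ to $2^{O(1/\epsilon^{2d})}n^4$.

## 1 Introduction

Many clustering problems ask for a few small groups that together contain a given set of points. Measuring a group by a power of its radius captures both the classical sum of radii objective and the energy spent by base stations in a wireless network.

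Let $X$ be a set of $n$ points with rational coordinates in $d$-dimensional Euclidean space. A *$k$-clustering* is a family of at most $k$ nonempty subsets of $X$, called *clusters*, whose union is $X$. The clusters may overlap. In an instance $(X,F,d,\alpha)$ of *min-size $k$-clustering* [3], every point $c$ has a fixed cost $F_c\ge 0$, and a cluster $C$ with center $c\in C$ costs
$$F_c+\max_{p\in C}\mathrm{dist}(p,c)^\alpha .$$
We seek a $k$-clustering, with centers, of minimum total cost OPT. The integer $k\le n$ is part of the input, while $d$ and $\alpha\ge1$ are constants.

Most earlier work concerns the sum of radii, that is, $\alpha=1$ and $F=0$. Charikar and Panigrahy [5] gave a constant-factor approximation in metric spaces. Gibson et al. [9] gave an exact polynomial time algorithm in constant dimension, assuming that costs can be compared exactly. Approximation schemes were obtained by Banerjee et al. [2] for doubling metrics and, recently, by Grandoni et al. [10] and Feng et al. [8] for all metrics. For $\alpha>1$, Bandyapadhyay and Varadarajan [1] gave a quasi-polynomial time scheme for metric spaces that uses $(1+\epsilon)k$ clusters.

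The closest work is that of Bilò et al. [3], which builds on [7,15] and treats arbitrary $k$, $\alpha$ and $F$ together. Their main theorem [3, Theorem 6] states that a $(1+\epsilon)$-approximate $k$-clustering can be computed in time $n^{(\alpha/\epsilon)^{O(d)}}$. In the plane their bounds are $n^{O(1/\epsilon^4)}$ for $\alpha=1$ and $n^{O(\alpha^4/\epsilon^6)}$ in general. Their dynamic program guesses the large clusters that serve each square of a shifted subdivision. Its analysis needs a bound on the number of children of a square, a shifting lemma, and two structure lemmas, one for $\alpha=1$ and one for $\alpha>1$, which limit the number of clusters to be guessed. Keeping within $k$ clusters is delicate, because a cluster that crosses a boundary is charged on both sides. Indeed, it is remarked in [1] that the algorithm can use $(1+\epsilon)k$ clusters.

In this paper, we prove the theorem, with at most $k$ clusters, by means of two observations.

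- If clusters are rounded to unions of cells of the subdivision, then a subproblem is just a set of points of the same form as a cluster. We call such sets *blocks*. There are $O(n)$ of them for fixed $\epsilon$, and the dynamic program only splits a block into two. No family of large clusters is guessed, so none has to be bounded.
- If every cell contains a ball around a point of $X$, then a cluster that crosses a boundary can simply be broken into cells. Each such cell is either redundant or contains a whole optimal cluster, so the number of clusters does not grow.

Several ingredients are borrowed. Shifting goes back to Hochbaum and Maass [12], and enlarging clusters slightly so that they swallow small regions is used in [1,3,8,10]. Our subdivision is a net-tree [11] whose parent rule picks the first center within a random threshold, in the spirit of [4]. It is a variant of the random dyadic cubes of Hytönen and Martikainen [13] and especially of Hytönen and Tapiola [14], who also use one random integer per level. We claim no novelty for its properties (Lemma 1), although we prove them. Charging the ball that covers a region to an optimal ball inside that region also appears in [8].

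Section 2 explains how the running time has to depend on $\alpha$. Section 3 presents the algorithm and the main theorem, and Section 4 proves the one Structure Lemma on which the theorem rests. Section 5 discusses extensions and open problems.

## 2 Complexity Results

As in [3], $\alpha$ and $d$ are constants, and our $O(\cdot)$ notation hides factors that depend on them. The following observation, which is not used later, shows that the bounds of [3] should be read in the same way.

**Proposition 1.** *Suppose that one algorithm computes 2-approximate $k$-clusterings for all instances $(X,0,2,\alpha)$ in time $n^{\alpha^{O(1)}}$, with no further factor depending on $\alpha$. Then every problem in NP can be solved in quasi-polynomial time.*

*Proof.* Given $X\subset\mathbb Z^2$ and $k$, it is NP-complete to decide whether some $k$ points of $X$ have all of $X$ within distance 1. This is the domination problem in grid graphs [6]. Take $\alpha=2\lceil\log_2 n\rceil+4$. If such points exist, then $\mathrm{OPT}\le n$. Otherwise every $k$-clustering has a cluster of radius at least $\sqrt2$, and $\mathrm{OPT}\ge 4n$. □

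## 3 The Algorithm

Let $n\ge2$ and $0<\epsilon\le 1/2$. Multiplying all coordinates by $\sigma$ and all fixed costs by $\sigma^\alpha$ scales all costs equally, so we may assume that distinct points are at distance greater than 5. Write $B(c,r)=\{x\in X:\mathrm{dist}(x,c)\le r\}$, and define the *cost* of a nonempty set $A\subseteq X$ as
$$\omega(A)=\min_{c\in X}\ \max_{p\in A}\ \bigl(F_c+\mathrm{dist}(p,c)^\alpha\bigr).$$
Adding the best center to $A$ gives a cluster of cost $\omega(A)$. Our task is therefore to cover $X$ cheaply by at most $k$ sets. Note that $\omega$ is monotone under inclusion.

Besides the triangle inequality, we use one geometric fact, obtained by comparing the volumes of balls of radii $s/2$ and $R+s/2$:

> **(P)** A ball of radius $R$ contains at most $(2R/s+1)^d$ points with mutual distances at least $s$.

Fix the constants
$$K=57\cdot5^d,\qquad \lambda=K^2,\qquad \beta=11^d(1+64\lambda)^\alpha,$$
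and let $h$ be the smallest positive integer with $2\beta K^{1-h}\le\epsilon$. Then $K^h=O(1/\epsilon)$ and $\lambda^h=O(1/\epsilon^2)$.

We first describe the subdivision. Fix an order on $X$. Let $N_i=X$ for all integers $i\le0$. For $i\ge1$, let $N_i$ be a maximal subset of $N_{i-1}$ with mutual distances at least $\lambda^i$, and put
$$e_i(y,z)=\mathrm{dist}(y,z)-\mathrm{dist}(y,N_i).$$

A *shift* is a sequence $t_1,t_2,\dots$ of period $h$ with entries in $\{0,\dots,\lambda-1\}$. There are $\lambda^h$ shifts, and the sets $N_i$ do not depend on them. Given a shift and $i\ge1$, the *parent* of $y\in N_{i-1}$ is the first $z\in N_i$ with
$$e_i(y,z)\le t_i\lambda^{i-1}/2 .$$
The parent exists, since a nearest point of $N_i$ qualifies. By maximality $\mathrm{dist}(y,N_i)<\lambda^i$, so the parent is within distance $\frac32\lambda^i$ of $y$.

For $x\in X$, let $\pi_i(x)=x$ if $i\le0$, and let $\pi_i(x)\in N_i$ be the parent of $\pi_{i-1}(x)$ if $i\ge1$. For $z\in N_i$, the set $\pi_i^{-1}(z)$ is the *$i$-cell* with *leader* $z$. The $i$-cells partition $X$, and each of them is a union of $(i-1)$-cells. In particular, any two cells are nested or disjoint. The $i$-cells are singletons for $i\le0$, and $X$ is the only $i$-cell for large $i$. For a nonempty set $A\subseteq X$, let $m(A)$ be the smallest $m\ge0$ such that $A$ lies in one $m$-cell.

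**Lemma 1.**

*(a) For every shift, the $i$-cell with leader $z$ contains $B(z,\lambda^i/8)$ and is contained in $B(z,2\lambda^i)$.*

*(b) Let $c\in X$, let $\ell\ge0$ and $0\le g\le h$ be integers, and let $D=B(c,5\lambda^\ell)$. For a uniformly random shift, $\Pr[m(D)>\ell+g]\le K^{-g}$.*

*Proof.* (a) This is clear for $i\le0$, so let $i\ge1$. By induction, $\mathrm{dist}(x,\pi_i(x))\le2\lambda^{i-1}+\frac32\lambda^i\le2\lambda^i$ for every $x$. If $x\in B(z,\lambda^i/8)$, then $y=\pi_{i-1}(x)$ is within distance $\lambda^i/8+2\lambda^{i-1}\le\lambda^i/4$ of $z$. Every other $z'\in N_i$ is at distance at least $\frac34\lambda^i$ from $y$, so $e_i(y,z')\ge\lambda^i/2>t_i\lambda^{i-1}/2$. Hence the parent of $y$ is $z$.

(b) Suppose that $m(D)>\ell+g$, and consider any $i$ with $\ell<i\le\ell+g$. Since $D$ lies in no $i$-cell, some $y,y'\in\pi_{i-1}(D)$ have different parents. Say that the parent $z$ of $y$ precedes that of $y'$. Then
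$$e_i(y,z)\le t_i\lambda^{i-1}/2<e_i(y',z).$$
By (a), both $y$ and $y'$ are within distance $7\lambda^{i-1}$ of $c$. As the function $e_i(\cdot,z)$ is 2-Lipschitz, we get
$$\bigl|\,t_i-2e_i(c,z)/\lambda^{i-1}\bigr|\le28,\qquad \mathrm{dist}(c,z)\le7\lambda^{i-1}+\tfrac32\lambda^i\le2\lambda^i .$$
By (P), at most $5^d$ points $z\in N_i$ satisfy the second condition, and for each of them at most 57 integers $t_i$ satisfy the first. So $t_i$ lies in a set of at most $K$ values that does not depend on the shift. The entries $t_{\ell+1},\dots,t_{\ell+g}$ are independent and uniform, so this happens for all of them with probability at most $(K/\lambda)^g=K^{-g}$. □

An *$i$-block* is a nonempty union of $i$-cells that all lie in one $(i+h)$-cell. A *block* is a set that is an $i$-block for some integer $i$. Every cell is a block, and in particular so is $X$. An $i$-block that lies in no $(m-1)$-cell has $i+h\ge m$, which gives the following property.

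> **(B)** A block that lies in no $(m-1)$-cell is a union of $(m-h)$-cells.

The algorithm performs one iteration for each shift. It lists the blocks $A$ in order of increasing cardinality and computes, for $q=1,\dots,k$,
$$T(A,q)=\min\Bigl\{\omega(A),\ \min_{A',\,q'}\bigl(T(A',q')+T(A\setminus A',\,q-q')\bigr)\Bigr\}. \tag{1}$$
Here $1\le q'<q$, and $A'$ ranges over the subsets of $A$ such that both $A'$ and $A\setminus A'$ are blocks. Unfolding (1) gives a partition of $X$ into at most $k$ sets of total cost $T(X,k)$. The algorithm takes the cheapest such partition over all shifts and adds to each set its best center.

To bound the running time, consider a block $A$ that is not a singleton, and let $m=m(A)$. The $m$-cell containing $A$ arises by merging two or more $(m-1)$-cells, and there are at most $n-1$ such mergers over all levels. By Lemma 1(a) and (P), this cell consists of at most
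$$M=(4\lambda^h+1)^d=O(1/\epsilon^{2d})$$
cells of level $m-h$. By (B), $A$ is a union of some of them. Hence there are at most $n+(n-1)2^M$ blocks, and they can be listed directly.

A level with $N_i=N_{i-1}$ changes no cell and can be skipped. There are at most $n-1$ other levels, each found from the closest pair in the preceding set $N_{i-1}$, so the subdivision takes $O(n^3)$ time. Evaluating (1) takes $O(n^2)$ time for each pair of blocks. All $\lambda^h$ iterations together thus take $2^{O(M)}n^4$ time.

This counts arithmetic operations, but the algorithm is also polynomial in the bit model. The subdivision only needs to compare rationals with differences of two square roots of rationals, which can be done exactly. The $n^2$ numbers $F_c+\mathrm{dist}(p,c)^\alpha$ can be rounded up to rationals within a factor $1+\epsilon$. This keeps $\omega$ monotone, and the loss is absorbed by starting from $\epsilon/3$.

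We now show that splitting in two is enough.

**Lemma 2.** *For every shift, $T(X,k)$ is at most the total cost of any cover of $X$ by at most $k$ blocks.*

*Proof.* We first turn the cover into a partition. For each of its members, fix an $i$ for which it is an $i$-block. List the members by nonincreasing $i$, and remove from each one the points of its predecessors. An $i$-block loses only whole $i$-cells, so it remains an $i$-block unless it becomes empty, in which case we discard it. The cost does not increase.

It remains to show that if a block $A$ is partitioned into $p\le q$ blocks, then $T(A,q)$ is at most their total cost. We use induction on $p$, the case $p=1$ being immediate. Let $p\ge2$ and $m=m(A)\ge1$. By (B), $A$ is a union of $(m-h)$-cells. If some part lies in no $(m-1)$-cell, let $A'$ be that part. Otherwise, let $A'$ be the intersection of $A$ with an $(m-1)$-cell that meets it.

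In both cases $A'$ is a nonempty proper subset of $A$ and a union of parts. It is also a union of $(m-h)$-cells, by (B) in the first case and because $h\ge1$ in the second. Since $A$ lies in one $m$-cell, both $A'$ and $A\setminus A'$ are $(m-h)$-blocks. Apply the induction hypothesis to them, and use (1) with $q'$ equal to the number of parts in $A'$. □

Lemma 3 in the next section provides a shift for which some cover by at most $k$ blocks costs at most $(1+\epsilon)\mathrm{OPT}$. Together with Lemma 2, it proves the main theorem.

**Theorem 1.** *For all constants $d\ge1$ and $\alpha\ge1$, there is a deterministic algorithm which, given an instance $(X,F,d,\alpha)$, an integer $k$ and $0<\epsilon\le1/2$, computes a clustering with at most $k$ clusters and cost at most $(1+\epsilon)\mathrm{OPT}$ in time $2^{O(1/\epsilon^{2d})}n^4$.*

This contains Theorems 4, 5 and 6 of [3]. To see this, write the running time as $2^{\gamma/\epsilon^{2d}}n^4$ with $\gamma=\gamma(\alpha,d)$. For $d=2$ and $\alpha=1$, this is $n^{O(1/\epsilon^4)}$. In general, the inequality $\gamma x^2\le\gamma^3+x^3$ bounds it by the constant $2^{\gamma^3}$ times $n^{4+1/\epsilon^{3d}}$. The latter is $n^{O(\alpha^4/\epsilon^6)}$ in the plane and $n^{(\alpha/\epsilon)^{O(d)}}$ in dimension $d$, with absolute constants in the exponents.

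## 4 The Structure Lemma

We round each optimal cluster to a union of cells. Usually the result is a block of almost the same cost. In the rare remaining case we break it into its cells. We then delete every set that is contained in another one.

**Lemma 3 (Structure Lemma).** *For some shift, $X$ can be covered by at most $k$ blocks of total cost at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Fix an optimal solution, whose $j$-th cluster $C_j$ has center $c_j$, radius $r_j$ and cost $w_j=F_{c_j}+r_j^\alpha$. Let $\ell_j$ be the smallest nonnegative integer with $\lambda^{\ell_j}\ge16r_j$, and let $D_j=B(c_j,5\lambda^{\ell_j})$. Given a shift, put
$$i_j=\min\{\ell_j,\ m(D_j)-h\},$$
and let $A_j$ be the union of the $i_j$-cells that meet $C_j$. By Lemma 1(a),
$$C_j\subseteq A_j\subseteq B(c_j,\,r_j+4\lambda^{i_j})\subseteq D_j. \tag{2}$$

Call $j$ *good* if $m(D_j)\le\ell_j+h$. In this case $i_j+h=m(D_j)$, so $A_j$ is an $i_j$-block, and we call $A_j$ the only *piece* of $j$. Otherwise call $j$ *bad*. In this case $i_j=\ell_j$, and the *pieces* of $j$ are the $\ell_j$-cells that make up $A_j$.

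All pieces are blocks, and they cover $X$. Let $\mathcal M$ be the family of those sets that are maximal under inclusion among all pieces, each set taken once. Then $\mathcal M$ also covers $X$. We show that $|\mathcal M|\le k$ for every shift, and that the expected total cost of all pieces is at most $(1+\epsilon)\mathrm{OPT}$ for a uniformly random shift. The lemma follows.

*The number of blocks.* We claim that every $P\in\mathcal M$ either equals some $A_j$ or is a cell containing some $A_j$. Given the claim, assign $P$ to such an index $j$. Two sets assigned to the same $j$ are nested, because either one of them is $A_j$ or they are intersecting cells. By maximality they are equal. Hence $|\mathcal M|\le k$.

To prove the claim, suppose that $P\in\mathcal M$ equals no $A_j$. Then $P$ is a piece of a bad index $b$. Choose such a $b$ with $\ell_b$ as large as possible. Let $z\in P$ be the leader of $P$ as an $\ell_b$-cell, and let $C_j$ be an optimal cluster containing $z$.

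Assume that $\ell_j>\ell_b$. Since $z\in D_b\cap C_j$, every point of $D_b$ is within distance $10\lambda^{\ell_b}+r_j\le5\lambda^{\ell_j}$ of $c_j$. So $D_b\subseteq D_j$, which gives $m(D_j)\ge m(D_b)>\ell_b+h$ and therefore $i_j>\ell_b$. The $i_j$-cell containing $z$ thus contains $P$, and it lies in a piece of $j$. By maximality, $P$ is that piece. If $j$ is good, this means $P=A_j$, which we excluded. If $j$ is bad, it contradicts the choice of $b$.

Hence $\ell_j\le\ell_b$, and Lemma 1(a) gives
$$C_j\subseteq B(z,2r_j)\subseteq B(z,\lambda^{\ell_b}/8)\subseteq P .$$
As $i_j\le\ell_b$, every $i_j$-cell that meets $C_j$ lies in $P$. So $A_j\subseteq P$, as claimed.

*The cost.* Let $u_j=\lambda^{i_j-\ell_j}\in(0,1]$. We show that the pieces of $j$ cost at most $(1+\beta u_j)w_j$ in total. If $r_j=0$, then $D_j=\{c_j\}$ and the only piece is $\{c_j\}$, so this is clear. Otherwise $r_j>5$, so $\ell_j\ge1$ and $\lambda^{\ell_j}<16\lambda r_j$. By (2), each piece of $j$ then costs at most
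$$F_{c_j}+(r_j+4\lambda^{i_j})^\alpha\le(1+64\lambda u_j)^\alpha\,w_j .$$
If $j$ is good, there is one piece, and convexity gives
$$(1+64\lambda u_j)^\alpha\le(1-u_j)+u_j(1+64\lambda)^\alpha\le1+\beta u_j .$$
If $j$ is bad, then $u_j=1$. The leaders of its pieces lie in $N_{\ell_j}\cap D_j$, so by (P) there are at most $11^d$ pieces. Their total cost is at most $\beta w_j$.

Finally, write $u_j=\lambda^{G-h}$, where $G=\min\{h,\ m(D_j)-\ell_j\}$. For $1\le g\le h$, Lemma 1(b) gives
$$\Pr[G=g]\le\Pr[m(D_j)>\ell_j+g-1]\le K^{1-g}.$$
Since $\lambda^G\le1$ when $G\le0$, and $\lambda=K^2$, we obtain
$$\mathbb E[u_j]\le K^{-2h}\Bigl(1+\sum_{g=1}^hK^{g+1}\Bigr)\le2K^{1-h}\le\epsilon/\beta .$$
The expected total cost of all pieces is therefore at most $\sum_j(1+\epsilon)w_j=(1+\epsilon)\mathrm{OPT}$. □

## 5 Extensions and Open Problems

Euclidean geometry entered the proof only through (P), and only with $R\ge s$. In a metric space of constant doubling dimension $d$, the same statement holds with the bound $O((R/s)^d)$. After adjusting $K$, $\beta$ and $M$, Theorem 1 therefore holds in such spaces too.

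As observed in [3], the case $\alpha=1$, $F=0$ yields a $(2+\epsilon)$-approximation for minimizing the sum of cluster diameters. Indeed, the diameter of a cluster lies between its radius around any of its points and twice that radius. By Theorem 1, this guarantee is now obtained in time $2^{O(1/\epsilon^{2d})}n^4$.

We have not optimized the constants or the exponents. It would be interesting to know whether the running time can be made nearly linear in $n$, and whether the recent schemes for general metrics [8,10] extend to $\alpha>1$ with arbitrary fixed costs and at most $k$ clusters.

## References

1. S. Bandyapadhyay and K. Varadarajan. Approximate clustering via metric partitioning. In *Proc. of ISAAC '16*, 2016. arXiv:1507.02222.
2. S. Banerjee, Y. Bartal, L.-A. Gottlieb, and A. Hovav. Novel properties of hierarchical probabilistic partitions and their algorithmic applications. In *Proc. of FOCS '24*, 2024.
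3. V. Bilò, I. Caragiannis, C. Kaklamanis, and P. Kanellopoulos. Geometric clustering to minimize the sum of cluster sizes. In *Proc. of ESA '05*, LNCS 3669, Springer, pp. 460-471, 2005.
4. G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, Vol. 34(2), pp. 358-372, 2004.
5. M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. *Journal of Computer and System Sciences*, Vol. 68(2), pp. 417-441, 2004.
6. B. N. Clark, C. J. Colbourn, and D. S. Johnson. Unit disk graphs. *Discrete Mathematics*, Vol. 86, pp. 165-177, 1990.
7. T. Erlebach, K. Jansen, and E. Seidel. Polynomial-time approximation schemes for geometric graphs. In *Proc. of SODA '01*, pp. 671-679, 2001.
8. H. Feng, X. Jin, C. Fan, Z. Li, J. Huang, and Q. Feng. Minimum sum of radii with outliers: A deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time. arXiv:2612.42237.
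9. M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani, and K. Varadarajan. On clustering to minimize the sum of radii. *SIAM Journal on Computing*, Vol. 41(1), pp. 47-60, 2012.
10. F. Grandoni, A. Gupta, and J. Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647, 2026.
11. S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, Vol. 35(5), pp. 1148-1184, 2006.
12. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, Vol. 32(1), pp. 130-136, 1985.
13. T. Hytönen and H. Martikainen. Non-homogeneous $Tb$ theorem and random dyadic cubes on metric measure spaces. arXiv:0911.4387, 2009.
14. T. Hytönen and O. Tapiola. Almost Lipschitz-continuous wavelets in metric spaces via a new randomization of dyadic cubes. arXiv:1310.2047, 2013.
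15. N. Lev-Tov and D. Peleg. Polynomial time approximation schemes for base station coverage with minimum total radii. *Computer Networks*, Vol. 47, pp. 489-501, 2005.
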